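# Prediction by repeatedly discarding the least squares direction in high-dimensional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fit a regression by least squares, delete the fitted direction from the predictors, and fit again. With more predictors than cases, the second fit is proportional to an estimator proposed for abundant regressions. We ask what happens when the operation is repeated, and show that it is a method of regularization. For every data set, the fitted values of the resulting mutually orthogonal estimators follow the ridge path. When the eigenvalues of the predictor covariance decay polynomially, a simple stopping rule attains the minimax prediction rate, and no member of the sequence has a faster rate, however smooth the coefficient vector. We also find the limiting prediction error after any fixed number of deletions.

**AMS 2000 subject classifications:** Primary 62J05; secondary 62J07, 62H12.

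**Keywords and phrases:** Abundant regression, Moore-Penrose inverse, nullspace projection, orthogonal polynomials, ridge regression.

## 1. Introduction

Consider $n$ independent observations on a response $Y$ and a vector $X$ of $p$ predictors that follow the model

$$Y=\mu_Y+\beta^T(X-\mu_X)+\epsilon, \tag{1}$$

where $X\sim N_p(\mu_X,\Sigma)$, $\Sigma>0$, and $\epsilon\sim N(0,\sigma_\epsilon^2)$ is independent of $X$, with $\sigma_\epsilon>0$. Write $\sigma_Y^2=\operatorname{var}(Y)$, $\sigma_{XY}=\operatorname{cov}(X,Y)$ and $\Delta=\operatorname{var}(X|Y)=\Sigma-\sigma_{XY}\sigma_{XY}^T/\sigma_Y^2$. Hats denote sample versions, and $A^-$ is the Moore-Penrose inverse of $A$. Cook, Forzani and Rothman (2013) called the regression abundant if its signal rate $h=\beta^T\Sigma\beta/\sigma_\epsilon^2$ diverges. For $n<p$ they considered the two estimators

$$\hat\beta_0=\hat\Sigma^-\hat\sigma_{XY},\qquad \hat\beta_1=\frac{\hat\Delta^-\hat\sigma_{XY}}{1+\hat\sigma_{XY}^T\hat\Delta^-\hat\sigma_{XY}/\hat\sigma_Y^2}, \tag{2}$$

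with a scalar bias correction applied to $\hat\Delta^-$. The second did markedly better on their pork spectra, where the cross-validated squared errors were 5.60 and 3.46.

The two formulas agree when $\hat\Delta$ is nonsingular. When $n\le p$ they give orthogonal vectors, and $\hat\beta_1$ is what least squares returns after the direction $\hat\beta_0$ has been deleted from the predictors. Thus the better predictions came from discarding the best-fitting direction. This raises the question studied here: *what happens if we delete $\hat\beta_1$ as well, refit, and continue?*

Much is now known about $\hat\beta_0$ (Bartlett et al., 2020; Hastie et al., 2022; Bunea, Strimas-Mackey and Wegkamp, 2022; Cheng and Montanari, 2024). In particular, its excess prediction error remains of order $\sigma_\epsilon^2$ when the eigenvalues of $\Sigma$ decay like $j^{-\alpha}$, $\alpha>1$ (Mallinar et al., 2022). Moments of the Moore-Penrose inverse in $\hat\beta_1$ were studied by Cook and Forzani (2011) and Bodnar and Parolya (2024). Analogous pairs of orthogonal estimators occur in classification (Ahn and Marron, 2010) and portfolio selection (Chang et al., 2026). Longer sequences of orthogonal fits were used by Foley and Sammon (1975) to extract features, and by Ravfogel et al. (2020) to remove information about a response from the predictors. We know of no prediction theory for the later members of such a sequence.

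In this article we show that deletion regularizes, although no fit in the sequence is penalized. Section 3 compares the sequence with ridge regression for arbitrary data and gives a stopping rule. Under polynomial eigenvalue decay, the excess errors of the stopped estimator and of the best member of the sequence both have exact order $(nh)^{-\alpha/(\alpha+1)}$, which is the minimax order. Section 4 gives the limiting error after $k$ deletions. For eigenvalues $j^{-2}$ the excess error is asymptotically $\sigma_\epsilon^2/(k+1)$, whereas in an abundant regression with $\Delta\propto I_p$ each deletion multiplies the prediction error by $p/n$.

Our proofs use orthogonal polynomials, as does the theory of conjugate gradients and partial least squares (Hanke, 1995; Blanchard and Krämer, 2016; Hucker, Reiß and Stark, 2025). That theory starts from the zero estimator and uses polynomials in the sample covariance matrix. Our sequence starts from least squares and uses polynomials in the inverse. Filters of a related kind were used for image denoising by Tian et al. (2014).

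## 2. Preliminaries

Let $m=n-1$. Applying $m$ orthonormal contrasts to the cases gives $y=F\beta+\varepsilon$, where $F\in\mathbb R^{m\times p}$ has independent $N_p(0,\Sigma)$ rows and $\varepsilon\sim N_m(0,\sigma_\epsilon^2I)$ is independent of $F$. Then $\hat\Sigma=F^TF/m$, $\hat\sigma_{XY}=F^Ty/m$ and $\hat\sigma_Y^2=y^Ty/m$. Let $K=FF^T$, and denote the ridge estimator by

$$b(t)=F^T(K+tI)^{-1}y,\qquad t>0.$$

We assess an estimator $\hat\beta$ based on $(F,y)$ through its excess error

$$L(\hat\beta)=(\hat\beta-\beta)^T\Sigma(\hat\beta-\beta).$$

Given $(F,y)$, the prediction $\bar Y+\hat\beta^T(X_N-\bar X)$ for a new case has mean squared error $(1+n^{-1})\{\sigma_\epsilon^2+L(\hat\beta)\}$. The criterion $D_N=\hat\beta^T(X_N-\bar X)-\beta^T(X_N-\mu_X)$ of Cook, Forzani and Rothman (2013) is $O_p\{L^{1/2}(\hat\beta)+\sigma_Yn^{-1/2}\}$.

Define the *deletion sequence* by

$$\hat\beta_k=(FQ_k)^-y,\qquad k=0,1,\ldots,$$

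where $Q_0=I_p$ and $Q_k$ projects onto the orthogonal complement of $\operatorname{span}(\hat\beta_0,\ldots,\hat\beta_{k-1})$. These estimators are mutually orthogonal and lie in $\operatorname{span}(F^T)$. The sequence ends at the first index $M$ for which $\hat\beta_M=0$.

**Lemma 2.1.** *If $K$ is nonsingular and $y\ne0$, the first two members of the deletion sequence are the estimators in (2).*

Two quantities measure progress along the sequence. Let $\Pi_k$ be the projection onto $\operatorname{span}(FQ_k)$, so that the fitted values are $f_k=F\hat\beta_k=\Pi_ky$, and put

$$t_k=\operatorname{tr}\{F^T(I-\Pi_k)F\},\qquad S_k=\sum_{j=0}^k\|\hat\beta_j\|^{-2}.$$

Thus $t_k$ is the total residual sum of squares from regressing the original predictors on those that remain. Both quantities are nondecreasing, and $t_0=0$. We set $S_M=t_{M+1}=\infty$.

The eigenvalues of $\Sigma$ are $\lambda_1\ge\cdots\ge\lambda_p$, with $\lambda_j=0$ for $j>p$, and $d(\lambda)=\sum_j\lambda_j/(\lambda_j+\lambda)$. All parameters may depend on $n$. We write $a_n\asymp b_n$ when the ratio is bounded away from $0$ and $\infty$, and $a_n\asymp_pb_n$ when this holds in probability. The letters $c$ and $C$ denote positive constants that may change from line to line.

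## 3. An increasing number of deletions

### 3.1. Comparison with ridge regression

The first result requires no model.

**Proposition 3.1.** *For any $F$, $y$ and $t>0$,*

$$\|F\{\hat\beta_k-b(t)\}\|^2\le t_k\|b(t)\|^2+\frac{t}{4S_k}\qquad(0\le k\le M), \tag{3}$$

$$\frac{t_{k+1}}{t+t_{k+1}}\le S_k^{1/2}\|b(t)\|\qquad(0\le k<M). \tag{4}$$

*Consequently, whenever $t_k\le t\le t_{k+1}$,*

$$\|F\{\hat\beta_k-b(t)\}\|^2\le 2t\|b(t)\|^2. \tag{5}$$

The right side of (5) is twice the penalty term in the ridge objective. Every ridge fit is approximated to this accuracy by a single unpenalized fit in the sequence, with $t_k$ playing the part of the ridge parameter. The approximation concerns fitted values only, since the coefficient vectors turn through a right angle at every step.

### 3.2. A stopping rule

Given $B>0$, we stop at

$$\hat k=\min\{k:S_k\ge(4B)^{-2}\}.$$

This rule uses only $B$ and the lengths of the fitted coefficient vectors.

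**Proposition 3.2.** *For any $F$, $\varepsilon$ and $\beta$ with $\|\beta\|\le B$, let $y=F\beta+\varepsilon$ and $e(t)=\varepsilon^TK(K+tI)^{-1}\varepsilon$. Then*

$$\|F(\hat\beta_{\hat k}-\beta)\|^2\le19\inf_{t>0}\{tB^2+e(t)\}.$$

Under model (1), $\mathrm E\{e(t)|F\}$ is $\sigma_\epsilon^2$ times the degrees of freedom of the ridge fit. The rule therefore attains, up to a constant, the usual bound for ridge regression at the best value of its parameter. It does so without knowledge of $\sigma_\epsilon^2$ or $\Sigma$.

### 3.3. Prediction at a new observation

To pass from fitted values to predictions when $p>n$, we require the spectrum to be regular near its $m$th eigenvalue.

**Condition A.** There are constants $\eta\in(0,1)$ and $C$ such that

$$p\ge(1+\eta)m,\qquad \lambda_{\lceil(1-\eta)m\rceil}\le C\lambda_{\lceil(1+\eta)m\rceil},\qquad \sum_{j>m}\lambda_j\le Cm\lambda_m.$$

This holds if $\lambda_j\asymp j^{-\alpha}$ uniformly in $j\le p$, with $\alpha>1$ and $\liminf p/n>1$. By interlacing, it also holds if the eigenvalues of $\Delta$ are bounded away from $0$ and $\infty$ and $n/p\to r\in(0,1)$.

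**Proposition 3.3.** *Assume model (1), $\|\beta\|\le B$, and either Condition A or $\limsup p/n<1$. For any deterministic positive sequence $\lambda\ge\lambda_m$,*

$$L(\hat\beta_{\hat k})=O_p\{\lambda B^2+\sigma_\epsilon^2d(\lambda)/n\}.$$

Under polynomial decay there is a matching lower bound for the entire sequence.

**Proposition 3.4.** *Assume model (1) with $\lambda_j\asymp j^{-\alpha}$ uniformly in $j\le p$, where $\alpha>1$ and $\liminf p/n>1$. Assume also that $\beta^T\Sigma\beta\asymp\sigma_Y^2\asymp1$, $\|\beta\|\le B=O(1)$ and $h=o(n^\alpha)$. Then*

$$L(\hat\beta_{\hat k})\ \asymp_p\ \min_{0\le k\le M}L(\hat\beta_k)\ \asymp_p\ (nh)^{-\alpha/(\alpha+1)}.$$

This is the minimax order over $\|\beta\|\le B$ at noise level $\sigma_\epsilon^2\asymp h^{-1}$, even when $\Sigma$ is known. The minimax lower bound is standard (compare Caponnetto and De Vito, 2007). It follows from Assouad's lemma applied to coefficients $\pm c\sigma_\epsilon(n\lambda_j)^{-1/2}$ on the first $\lfloor(nh)^{1/(\alpha+1)}\rfloor$ eigenvectors.

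The lower bound in Proposition 3.4 is stronger than a worst-case statement, because it holds at every coefficient vector satisfying the assumptions. Even if $\beta$ is the first eigenvector of $\Sigma$, no choice of $k$ improves on the order attained by $\hat k$.

## 4. A fixed number of deletions

### 4.1. General $\Sigma$

Assume Condition A and let $\mu>0$ solve $d(\mu)=m$. For $\ell>0$, let $\gamma_n=\gamma_n(\ell)>1$ solve

$$\ell=\gamma_n\{1-d(\mu\gamma_n)/m\}, \tag{6}$$

and put

$$\psi_n(\ell)=\gamma_n^{-1}+\mu\sigma_\epsilon^{-2}\beta^T\Sigma(\Sigma+\mu\gamma_nI)^{-1}\beta .$$

The product $\mu\gamma_n$ is the effective regularization of Cheng and Montanari (2024). If $\mu\|\beta\|^2=O(\sigma_\epsilon^2)$, both functions are monotone and locally bounded uniformly in $n$. The convergence assumed next can then always be arranged by passing to a subsequence.

**Proposition 4.1.** *Assume model (1), Condition A and $\mu\|\beta\|^2=O(\sigma_\epsilon^2)$. Suppose that $\gamma_n\to\gamma$ and $\psi_n\to\psi$ pointwise. Then $\gamma$ and $\psi$ extend analytically to a neighborhood of $0$, and*

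$$\psi(\ell)=\int(1+\ell x)^{-1}d\tau(x)$$

*for a finite measure $\tau$ whose support is a bounded infinite subset of $[0,\infty)$. Let $\pi_k(x)=\sum_{i=0}^ka_i(-x)^i$ be its orthogonal polynomial of degree $k$, normalized by $a_0=1$, and define $c_{ij}$ by*

$$\sum_{i,j\ge0}c_{ij}\ell^iu^j=\gamma(\ell)\gamma(u)\frac{\psi(u)-\psi(\ell)}{\ell-u}. \tag{7}$$

*For every fixed $k$, in probability,*

$$1+L(\hat\beta_k)/\sigma_\epsilon^2\ \to\ R_k=\sum_{i,j=0}^ka_ia_jc_{ij}.$$

### 4.2. Decaying eigenvalues

**Corollary 4.1.** *Assume model (1) with $\lambda_j=j^{-\alpha}$ for $j\le p$, where $\alpha>1$, $p/n\to\infty$ and $\|\beta\|^2=o(n^\alpha\sigma_\epsilon^2)$. Then $R_k$ depends only on $\alpha$ and $k$, and*

$$R_k-1\asymp(k+1)^{-2/\alpha}.$$

*If $\alpha=2$, then for every fixed $k\ge0$,*

$$L(\hat\beta_k)/\sigma_\epsilon^2\to\frac1{k+1}\quad\text{in probability}.$$

The exponent $\alpha=2$ is that of Brownian motion. One deletion then halves the excess error, and nine deletions divide it by ten. Informally, the length of $\hat\beta_0$ comes mostly from noise fitted along directions of small variance, so deleting it removes noise at little cost to the signal. No fixed number of deletions reaches the rate of Proposition 3.4.

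### 4.3. $\Delta$ with bounded eigenvalues

**Corollary 4.2.** *Assume model (1), $n/p\to r\in(0,1)$ and $h\to\infty$. If the eigenvalues of $\Delta$ are bounded away from $0$ and $\infty$, then $L(\hat\beta_k)=O_p(\sigma_Y^2/h)$ for every fixed $k$. The same bound holds for the bias-corrected version of $\hat\beta_1$. If $\Delta=\delta^2I_p$, then*

$$R_k=\frac{1}{(1-r)r^k}.$$

When $\sigma_Y$ is bounded and $h=O(p)$, the first statement gives $D_N=O_p(h^{-1/2})$. Cook, Forzani and Rothman (2013, Proposition 4.1) proved this for $k=1$ and $\Delta=\delta^2I_p$, and conjectured it for general $\Delta$ with bounded eigenvalues. We see that any fixed number of mutually orthogonal estimators share the rate. The second statement shows that deletion can nevertheless be costly when the spectrum has a flat tail.

## 5. Discussion

The estimator based on $\hat\Delta^-$ is the first step of a regularization path. Corollaries 4.1 and 4.2 show that its early steps can help or harm, depending on the spectrum and the signal. This offers a possible explanation of the pork results, although we have not analyzed those data. The findings also bear on the use of repeated projection to remove information. Under the conditions of Corollary 4.1, a least squares fit to what remains after many projections predicts better than the original fit.

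Propositions 3.1 and 3.2 hold for arbitrary data, but our results on new observations use normality and exclude $p/n\to1$. The stopping rule needs a bound on $\|\beta\|$. We do not claim that deletion is preferable to a well-tuned ridge estimator, which can exploit additional smoothness of $\beta$. Proposition 3.4 shows that deletion cannot.

## Appendix A: Preliminary results

For the deterministic results we may assume that $K$ is nonsingular. Otherwise, project $y$ onto $\operatorname{span}(F)$ and work in that space, which changes none of $\hat\beta_k$, $t_k$ and $b(t)$.

Put $A=K^{-1}$. For a function $\phi$, let $[\phi]=F^TA\phi(A)y$. Then $F[\phi]=\phi(A)y$ and

$$[\phi]^T[\chi]=y^TA\phi(A)\chi(A)y=\int\phi\chi\,d\hat\tau=:\langle\phi,\chi\rangle,$$

where $\hat\tau$ has finitely many atoms, all in $(0,\infty)$. In this notation $b(t)=[r_t]$, with $r_t(x)=(1+tx)^{-1}$.

For $k$ up to the number of atoms, let $q_k$ be the polynomial of degree $k$ that is orthogonal to all lower degrees and has $q_k(0)=1$. Its zeros $x_{k1},\ldots,x_{kk}$ are simple and positive (Szegő, 1975, §3.3). The last of these polynomials vanishes at every atom.

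**Lemma A.1.** *The measure $\hat\tau$ has $M$ atoms. For $k\le M$, the matrix $I-\Pi_k$ projects onto $V_k=\{A\phi(A)y:\deg\phi<k\}$, and*

$$\hat\beta_k=[q_k],\qquad t_k=\sum_{i=1}^kx_{ki}^{-1}.$$

*Proof.* Suppose that $\hat\beta_j=[q_j]$ for $j<k$. A vector $f$ belongs to $\operatorname{span}(FQ_k)$ exactly when $F^TAf$ is orthogonal to these estimators, that is, when $f\perp V_k$. Now $q_k(A)y\perp V_k$ by orthogonality, and $y-q_k(A)y\in V_k$ because $q_k(0)=1$. Hence $f_k=q_k(A)y$ and $\hat\beta_k=[q_k]$. This vector first vanishes when $k$ equals the number of atoms.

Let $\phi_i=q_k/(1-x/x_{ki})$ and $v_i=A\phi_i(A)y$. For $i\ne j$, the polynomial $x\phi_i\phi_j$ is $q_k$ times a polynomial of degree $k-1$, so $v_i^Tv_j=0$. The $v_i$ are therefore an orthogonal basis of $V_k$. From $\langle q_k,\phi_i\rangle=0$ we obtain

$$\frac{v_i^TKv_i}{v_i^Tv_i}=\frac{\int\phi_i^2\,d\hat\tau}{\int x\phi_i^2\,d\hat\tau}=\frac1{x_{ki}}.$$

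Summing gives $\operatorname{tr}\{(I-\Pi_k)K\}=t_k$. □

For the remaining lemmas, use eigenvector coordinates for $\Sigma$. Then $F=Z\Sigma^{1/2}$, where $Z$ has independent $N_m(0,I)$ columns $\xi_j$. Let $H=\{j:j<\lceil(1-\eta)m\rceil\}$ and let $T$ be its complement. A set used as a subscript selects columns or coordinates.

We use two facts about an $a\times b$ standard normal matrix $\Gamma$. Each holds with probability at least $1-2e^{-u^2/2}$.

- If $a\ge b$, all singular values of $\Gamma$ lie within $\sqrt b+u$ of $\sqrt a$ (Davidson and Szarek, 2001, Theorem II.13).
- For fixed $D$, $\|\Gamma D\|\le\{\operatorname{tr}(D^TD)\}^{1/2}+(\sqrt a+u)\|D\|$ (Halko, Martinsson and Tropp, 2011, Propositions 10.1 and 10.3).

**Lemma A.2.** *Under Condition A, $\mu\asymp\lambda_m$ and $\gamma_n(\ell)\le C(1+\ell)$. With probability tending to one, $\|F_T\|^2\le Cm\lambda_m$, $K\ge cm\lambda_mI$, and, uniformly in $b\in\operatorname{span}(F^T)$,*

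$$L(b)+\lambda_m\|\beta\|^2\asymp m^{-1}\|F(b-\beta)\|^2+\lambda_m\|\beta\|^2. \tag{8}$$

*Proof.* Put $J=\lceil(1+\eta)m\rceil$. The deterministic claims follow from (6) and

$$\frac{J\lambda_J}{\lambda_J+\lambda}\le d(\lambda)\le(1-\eta)m+\frac{Cm\lambda_m}{\lambda}.$$

The two facts above give the bound on $\|F_T\|$. They also give $\|Z_Hv\|^2\asymp m\|v\|^2$ and $\|Z_{\le J}^Ta\|^2\ge cm\|a\|^2$ for all $v$ and $a$. Splitting coordinates into $H$ and $T$ shows that, for all $w\in\mathbb R^p$,

$$w^T\Sigma w+\lambda_m\|w\|^2\asymp m^{-1}\|Fw\|^2+\lambda_m\|w\|^2. \tag{9}$$

If $w=F^Ta$, then $\|w_{\le J}\|^2\ge cm\lambda_m\|a\|^2$. This proves the bound on $K$, and hence $\|Fw\|^2\ge cm\lambda_m\|w\|^2$. Also $\|w_{>J}\|^2\le\|F_T\|^2\|a\|^2\le C\|w_{\le J}\|^2$, so $w^T\Sigma w\ge c\lambda_m\|w\|^2$.

Thus (9) gives $w^T\Sigma w\asymp\|Fw\|^2/m$ on the row space of $F$, and $w^T\Sigma w\le C\lambda_m\|w\|^2$ on its null space. The null space component of $b-\beta$ has length at most $\|\beta\|$, and (8) follows. □

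**Lemma A.3.** *Assume Condition A, $\mu=\sigma_\epsilon=1$ and $\|\beta\|=O(1)$. Fix $\ell>0$ and let $G=(K+m\ell I)^{-1}$. Then*

$$\operatorname{tr}G=1/\gamma_n(\ell)+o_p(1),\qquad \beta^TF^TGF\beta=\psi_n(\ell)-1/\gamma_n(\ell)+o_p(1),$$

*and $y^TGy=\psi_n(\ell)+o_p(1)$. These conclusions, and the bound $K\ge cmI$, remain valid when an independent case is appended to $(F,y)$.*

*Proof.* Let $G_j$ and $G_{ij}$ be the resolvents with the indicated columns of $F$ omitted. Put $g=\operatorname{tr}G$ and $s_j=\xi_j^TG_j\xi_j$. We have $0\le\operatorname{tr}G_j-g\le(m\ell)^{-1}$ and $\operatorname{var}(s_j|G_j)\le2/(m\ell^2)$. Therefore $\mathrm E(s_j-g)^2\le C/m$.

When $\|F_T\|^2\le Cm$, the matrix $G_j$ is at least $c/m$ times the projection onto the orthogonal complement of $\{\xi_i:i\in H,\ i\neq j\}$. This projection is independent of $\xi_j$ and has rank at least $\eta m$. The analogous bound holds for $G$. A chi-squared tail bound and a union bound show that

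$$\mathcal A=\{g\ge c,\ \min_{j\le m}s_j\ge c\}$$

has probability tending to one. Since $\lambda_j\le C$ for $j>m$, on $\mathcal A$ both $1+\lambda_js_j$ and $1+\lambda_jg$ exceed $c(1+\lambda_j)$ for every $j$.

Let $N=F^TGF$. The Sherman-Morrison formula gives $N_{jj}=\lambda_js_j/(1+\lambda_js_j)$, so

$$\mathrm E\,1_{\mathcal A}\Big|N_{jj}-\frac{\lambda_jg}{1+\lambda_jg}\Big|\le\frac{C}{\sqrt m}\,\frac{\lambda_j}{1+\lambda_j}. \tag{10}$$

Sum over $j$, using $\operatorname{tr}N=m-m\ell g$ and $d(1)=m$, to get

$$\ell g+d(1/g)/m=1+o_p(1).$$

The left side increases in $g$ with slope at least $\ell$, and it equals one at $1/\gamma_n$. This proves the first claim.

For $i\ne j$,

$$N_{ij}=\frac{(\lambda_i\lambda_j)^{1/2}\,\xi_i^TG_{ij}\xi_j}{(1+\lambda_is_i)(1+\lambda_j\xi_j^TG_{ij}\xi_j)}.$$

Because $G_{ij}\ge G_j$, we have $\mathrm E(1_{\mathcal A}N_{ij}^2)\le C\,\mathrm E\operatorname{tr}G_{ij}^2\le C/m$. Changing the sign of a column preserves $\mathcal A$, so terms belonging to different unordered pairs are orthogonal. Hence

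$$\mathrm E\,1_{\mathcal A}\Big(\sum_{i\ne j}\beta_i\beta_jN_{ij}\Big)^2\le C\|\beta\|^4/m.$$

Together with (10), this proves the second claim.

Finally, $\varepsilon^TG\varepsilon-g$ and $\varepsilon^TGF\beta$ have conditional mean zero and conditional variance $O(1/m)$ given $F$, which proves the third claim. Appending a case adds one to the formula for $\operatorname{tr}N$ and affects none of the estimates. □

## Appendix B: Proofs

**Proof of Lemma 2.1.** The matrix $m\hat\Delta=F^T(I-yy^T/y^Ty)F$ has rank $m-1$. It annihilates $\hat\beta_0$ because $F\hat\beta_0=y$. Its span is therefore the row space of $FQ_1$. If $P$ projects onto this space, $\hat\beta_1$ is the unique vector $b$ in it satisfying the normal equations

$$\hat\Delta b+P\hat\sigma_{XY}\hat\sigma_{XY}^Tb/\hat\sigma_Y^2=P\hat\sigma_{XY}.$$

Since $\hat\Delta\hat\Delta^-=P$, the vector in (2) solves these equations. □

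**Proof of Proposition 3.1.** Put $z=-1/t$. By Lemma A.1,

$$q_j(z)=\prod_i\{1+(tx_{ji})^{-1}\}\ge1+t_j/t. \tag{11}$$

For $k<M$, define

$$P=S_k^{-1}\sum_{j\le k}q_j/\|\hat\beta_j\|^2.$$

Checking on the basis $q_0,\ldots,q_k$ shows that $\langle P,\phi\rangle=\phi(0)/S_k$ whenever $\deg\phi\le k$. In particular $\langle P,P\rangle=1/S_k$, and $P(z)\ge1$ by (11). For $k=M$, take $P=q_M$, which also has these last two properties.

Consider the orthogonal decomposition

$$F\{\hat\beta_k-b(t)\}=\Pi_k\{y-Fb(t)\}-(I-\Pi_k)Fb(t).$$

The second term has squared length at most $t_k\|b(t)\|^2$. For the first, note that $y-Fb(t)=tAr_t(A)y$ and that $r_t\{1-P/P(z)\}$ is a polynomial of degree less than $k$. Hence $y-Fb(t)$ differs from $tAr_t(A)P(A)y/P(z)$ by an element of $V_k$. It follows that

$$\|\Pi_k\{y-Fb(t)\}\|^2\le\int\frac{t^2x}{(1+tx)^2}P^2\,d\hat\tau\le\frac{t}{4S_k},$$

which proves (3).

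Now let $k<M$ and $q=q_{k+1}$. If $\deg\phi\le k+1$, then $r_t\{\phi-\phi(z)\}$ is a polynomial of degree at most $k$. Thus

$$\langle q\phi,r_t\rangle=\phi(z)\langle q,r_t\rangle. \tag{12}$$

Taking $\phi=q$ gives $\langle q,r_t\rangle\ge0$. Taking $\phi=P$ then gives $\langle P,qr_t\rangle\ge0$. Since $r_t-qr_t/q(z)$ is a polynomial of degree at most $k$,

$$\langle P,r_t\rangle\ge\frac{1-1/q(z)}{S_k}\ge\frac{t_{k+1}}{(t+t_{k+1})S_k}.$$

The Cauchy-Schwarz inequality bounds the left side by $S_k^{-1/2}\|b(t)\|$, proving (4).

If $t\le t_{k+1}$, then (4) gives $1/S_k\le4\|b(t)\|^2$, and this is trivially true for $k=M$. Substitution in (3) proves (5). □

**Proof of Proposition 3.2.** Fix $s>0$ and put $t=s+e(s)/B^2$. Then $e(t)\le e(s)\le tB^2$. We have

$$b(t)=(F^TF+tI)^{-1}(F^TF\beta+F^T\varepsilon),\qquad \|(F^TF+tI)^{-1/2}F^T\varepsilon\|^2=e(t).$$

Consequently,

$$\|b(t)\|\le B+\{e(t)/t\}^{1/2}\le2B,\qquad \|F\{b(t)-\beta\}\|\le\tfrac12\sqrt t\,B+e(t)^{1/2}\le\tfrac32\sqrt t\,B.$$

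If $\hat k>0$, then $S_{\hat k-1}^{1/2}\|b(t)\|<1/2$, so (4) gives $t_{\hat k}<t$. This inequality also holds if $\hat k=0$. By (3), $\|F\{\hat\beta_{\hat k}-b(t)\}\|^2\le8tB^2$. The result follows because $(\sqrt8+3/2)^2<19$ and $tB^2=sB^2+e(s)$. □

**Proof of Proposition 3.3.** The map $U\mapsto\operatorname{tr}\{U(U+\lambda I)^{-1}\}$ is concave on positive semidefinite matrices. Jensen's inequality therefore gives

$$\mathrm E\,e(m\lambda)\le\sigma_\epsilon^2d(\lambda). \tag{13}$$

Under Condition A, combine (13), Proposition 3.2 and (8). If $\limsup p/n<1$, the smallest singular value of $Z$ exceeds $c\sqrt m$ with probability tending to one. Then $L(b)\le C\|F(b-\beta)\|^2/m$ for all $b$, which replaces (8). □

**Proof of Proposition 3.4.** Let $\rho=(nh)^{-\alpha/(\alpha+1)}$. The assumptions give

$$\rho\to0,\qquad \lambda_m=o(\rho),\qquad d(\lambda)\le C\lambda^{-1/\alpha},\qquad \sigma_\epsilon^2\rho^{-1/\alpha}\asymp m\rho.$$

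Proposition 3.3 with $\lambda=\rho$ proves the upper bound.

Put $u=F\beta$ and fix $\zeta>0$. By (8), it suffices to find $c>0$ such that $\min_k\|f_k-u\|^2\ge cm\rho$ with probability at least $1-\zeta-o(1)$. We need only consider indices satisfying

$$\|f_k-u\|^2\le m\rho. \tag{14}$$

None of the events used below depends on $k$.

*Step 1: (14) implies $t_k\le Cm\rho$.* Let $t=a_1m\rho$ for a constant $a_1\ge1$, and let $W=F^T(K+tI)^{-1}$. Then $\|W\|\le1/(2\sqrt t)$ and $\|FWu-u\|\le\sqrt t\,B/2$. With probability tending to one, $\|u\|^2\ge cm$ and $\|F\|^2\le\operatorname{tr}K\le Cm$. Since $t=o(m)$, it follows that $\|Wu\|\ge c_0$, where $c_0>0$ does not depend on $a_1$.

By (13), $\mathrm E\|W\varepsilon\|^2\le\mathrm E\,e(t)/t\le C/a_1$. Choose $a_1$ so large that $\|W\varepsilon\|\le c_0/4$ with probability at least $1-\zeta$, and that (14) implies $\|W(f_k-u)\|\le c_0/4$. Writing $q=q_k$, we then have

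$$\langle q,r_t^2\rangle=(Wf_k)^TWy\ge\frac{7c_0^2}{16},\qquad \langle q^2,r_t\rangle=f_k^T(K+tI)^{-1}f_k\le(B+1)^2. \tag{15}$$

Let $z=-1/t$ and $D=\sum_i(1+tx_{ki})^{-1}$. Then $q'(z)=-tDq(z)$, and $D\le\log q(z)$ by the product in (11). The function

$$r_t^2\{q(x)-q(z)-q'(z)(x-z)\}$$

is a polynomial of degree less than $k$, so it is orthogonal to $q$. We also have $r_t(x)(x-z)=1/t$ and, as in (12), $q(z)\langle q,r_t\rangle=\langle q^2,r_t\rangle$. Together these give

$$q(z)\langle q,r_t^2\rangle=\langle q^2,r_t^2\rangle+D\langle q^2,r_t\rangle\le\{1+\log q(z)\}\langle q^2,r_t\rangle.$$

By (15), $q(z)\le C\{1+\log q(z)\}$, so $q(z)$ is bounded. Now (11) gives $t_k\le C_1m\rho$ for a constant $C_1$.

*Step 2: such a fit retains noise.* Let $s=a_2m\rho$ with $a_2\ge2C_1$, and let $P_s$ project onto the eigenvectors of $K$ with eigenvalues at least $s$. For $0\le x\le1/s$, Lemma A.1 gives $0\le1-q_k(x)\le t_kx\le1/2$. Since

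$$f_k-u=q_k(A)\varepsilon-\{I-q_k(A)\}F\beta,$$

we obtain

$$\|f_k-u\|\ge\tfrac12\|P_s\varepsilon\|-t_kB/\sqrt s. \tag{16}$$

Take $j=\lfloor c(m/s)^{1/\alpha}\rfloor$ with $c$ small, so that $j\to\infty$ and $j=o(m)$. With probability tending to one, $K\ge\lambda_jZ_{\le j}Z_{\le j}^T$ has at least $j$ eigenvalues exceeding $m\lambda_j/2\ge s$. Independence of $F$ and $\varepsilon$ then gives $\|P_s\varepsilon\|^2\ge j\sigma_\epsilon^2/2$ with probability tending to one. The right side of (16) is thus at least

$$(m\rho)^{1/2}\{c_1a_2^{-1/(2\alpha)}-C_1Ba_2^{-1/2}\},$$

where $c_1>0$ does not depend on $a_2$. Because $\alpha>1$, the factor in braces is bounded away from zero for a sufficiently large constant $a_2$. □

**Proof of Proposition 4.1.** Rescale $X$ and $Y$ by scalars so that $\mu=\sigma_\epsilon=1$.

*Step 1: limiting measures.* Define $\tau_n$ and $\tau_{0n}$ by

$$\int\phi\,d\tau_n=y^TA\phi(mA)y,\qquad \int\phi\,d\tau_{0n}=\operatorname{tr}\{A\phi(mA)\}.$$

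By Lemma A.2, these measures are supported in a fixed interval $[0,x_{\max}]$ with probability tending to one. The functions $r_\ell$, $\ell>0$, span a dense subspace of the continuous functions on that interval. Lemma A.3 therefore gives weak convergence in probability to measures $\tau$ and $\tau_0$ satisfying

$$\int r_\ell\,d\tau=\psi(\ell),\qquad \int r_\ell\,d\tau_0=1/\gamma(\ell).$$

All moments converge, and these formulas provide the analytic extensions. Moreover $\tau\ge\tau_0$, because their difference is the limit of the positive measures obtained by using $F\beta$ in place of $y$.

*Step 2: the support is infinite.* Equation (6) is the Marchenko-Pastur equation. Its solution has the form $1/\gamma_n(\ell)=\int(s+\ell)^{-1}d\varrho_n(s)$ for a probability measure $\varrho_n$ on $[0,\infty)$, and the equation persists for $\operatorname{Im}\ell>0$ (Silverstein and Bai, 1995). Taking imaginary parts gives

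$$\sum_j\lambda_j^2/|\lambda_j+\gamma_n|^2<m.$$

At least $(1+\eta)m$ of the eigenvalues exceed a positive constant, so $|\gamma_n|\ge c$. By Vitali's theorem, $\int r_\ell\,d\tau_0$ is bounded in the upper half plane. Hence $\tau_0$ has no atom in $(0,\infty)$. It has no atom at $0$ because $\gamma(\ell)\ge\ell$, and it is nonzero because $\gamma$ is finite.

Thus $\tau$ has infinite support. Its moment matrices are positive definite, and its orthogonal polynomials do not vanish at $0$. Writing $q_k(x/m)=\sum_ia_{ni}(-x)^i$, we conclude that $a_{ni}\to a_i$ in probability.

*Step 3: prediction errors.* Append an independent case $(x_*,y_*)$, and mark the enlarged data by a subscript $+$. Expand

$$y_*-x_*^Tb(m\ell)=\sum_{i\ge0}U_i\ell^i.$$

By Lemma A.1, $y_*-x_*^T\hat\beta_k=\sum_ia_{ni}U_i$. Given $(F,y)$, the vector $U=(U_0,\ldots,U_k)$ is centered normal, with covariance $C_n$, say. Hence

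$$1+L(\hat\beta_k)=\sum_{i,j}a_{ni}a_{nj}(C_n)_{ij}.$$

Let $G_+(\ell)=(K_++m\ell I)^{-1}$ and let $v$ be the last coordinate vector. Block inversion gives the leave-one-out identity

$$y_*-x_*^Tb(m\ell)=\frac{v^TG_+(\ell)y_+}{v^TG_+(\ell)v}.$$

The law of the enlarged data is invariant under rotations of the cases. As a function of $\ell$, this ratio therefore has the same law as

$$\frac{\|\xi\|\;\xi^TG_+(\ell)y_+}{\xi^TG_+(\ell)\xi},$$

where $\xi\sim N_{m+1}(0,I)$ is independent of the data.

Given the data, each Taylor coefficient of the denominator has variance $O_p(1/m)$. Step 1, applied to the enlarged data, shows that these coefficients converge to those of $1/\gamma$. In the numerator, $\|\xi\|^2/m\to1$, and $\sqrt m\,\xi^TG_+(\ell)y_+$ is conditionally a centered normal process with covariance

$$m\,y_+^TG_+(\ell)G_+(u)y_+=\int x\,r_\ell r_u\,d\tau_{n+}.$$

The Taylor coefficients of this covariance converge to those of $\{\psi(u)-\psi(\ell)\}/(\ell-u)$. It follows that $U$ converges in law to $N(0,C_\infty)$, where $C_\infty=(c_{ij})$.

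Evaluating characteristic functions gives, for every $w\in\mathbb R^{k+1}$ and $s>0$,

$$\mathrm E\exp(-s\,w^TC_nw)\to\exp(-s\,w^TC_\infty w).$$

The limit is the Laplace transform of a point mass, so $w^TC_nw\to w^TC_\infty w$ in probability. Hence $C_n\to C_\infty$, which completes the proof. □

Both corollaries use the following simplification. Suppose that $\psi-1/\gamma$ is constant and that $\{\gamma(\ell)-1\}/\ell=\int r_\ell\,d\omega$ for a compactly supported measure $\omega$. The right side of (7) is then $\{\gamma(\ell)-\gamma(u)\}/(\ell-u)=\int r_\ell r_u\,d\omega$. Consequently,

$$R_k=\int\pi_k^2\,d\omega. \tag{17}$$

**Proof of Corollary 4.1.** Here $\mu\asymp m^{-\alpha}$, and an integral approximation gives $d(\mu g)/d(\mu)\to g^{-1/\alpha}$ for every $g>0$. Therefore

$$\ell=\gamma-\gamma^{1-1/\alpha},\qquad \psi=1/\gamma.$$

The measure $d\nu=x^{-1}d\tau$ has mass $\lim_{\ell\to\infty}\ell/\gamma=1$, and

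$$w(\ell):=\int r_\ell\,d\nu=1-\ell/\gamma=\gamma^{-1/\alpha}\le\ell^{-1/\alpha}. \tag{18}$$

Suppose first that $\alpha=2$. Then $w=2/\{1+(1+4\ell)^{1/2}\}$, so $\nu$ has density $(2\pi)^{-1}\{(4-x)/x\}^{1/2}$ on $(0,4)$. Also $(\gamma-1)/\ell=1+w$, so $\omega$ is $\nu$ plus a unit mass at $0$. With $x=2-2\cos\theta$, $0<\theta<\pi$,

$$d\nu=\frac{1+\cos\theta}{\pi}\,d\theta,\qquad d\tau=\frac{2\sin^2\theta}{\pi}\,d\theta,\qquad \pi_k=\frac{\sin\{(k+1)\theta\}}{(k+1)\sin\theta}.$$

In $\int\pi_k^2\,d\nu$ the cosine term vanishes by symmetry, and Fejér's integral gives $1/(k+1)$. By (17), $R_k=1+1/(k+1)$.

For general $\alpha$ we may take $\beta=0$, since this does not change $R_k$. In the scaling $\mu=\sigma_\epsilon=1$,

$$\frac{\|f_k\|^2}{m}=\frac{\|y\|^2}{m}+\int\frac{q_k(x/m)^2-1}{x}\,d\tau_n\ \to\ \int\pi_k^2\,d\nu .$$

Thus (8) and the orthogonality of $\pi_k$ give, with constants independent of $k$,

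$$R_k-1\asymp\int\pi_k^2\,d\nu=\min_{\deg\phi\le k,\ \phi(0)=1}\int\phi^2\,d\nu. \tag{19}$$

For an upper bound, take $\phi=\sin\{(k+1)\theta\}/\{(k+1)\sin\theta\}$ with $\cos\theta=1-x/x_{\max}$. On $[0,x_{\max}]$ we have $\phi^2\le2r_\ell$ for $\ell=(k+1)^2/x_{\max}$. By (18), the minimum is at most $C(k+1)^{-2/\alpha}$.

For a lower bound, note that $w(1-w)^{-1/\alpha}=\ell^{-1/\alpha}$. For large $|\ell|$, the function $w$ is therefore a convergent power series in $\ell^{-1/\alpha}$ with leading term $\ell^{-1/\alpha}$. Stieltjes inversion shows that near $0$ the measure $\nu$ has a density asymptotic to $\pi^{-1}\sin(\pi/\alpha)x^{1/\alpha-1}$. So the minimum in (19) is at least a constant times the corresponding minimum for the weight $x^{1/\alpha-1}$ on a fixed small interval $(0,x_0)$.

The latter minimum is $\{\sum_{j\le k}p_j(0)^2\}^{-1}$, where the $p_j$ are the orthonormal Jacobi polynomials for that weight. They satisfy $p_j(0)^2\asymp(j+1)^{2/\alpha-1}$ (Szegő, 1975, (4.1.1) and (4.3.3)), which gives the required lower bound. □

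**Proof of Corollary 4.2.** Condition A holds and $\mu\asymp1$. The identity $\Delta^{-1}=\Sigma^{-1}+\beta\beta^T/\sigma_\epsilon^2$ gives $\|\beta\|^2=O(\sigma_\epsilon^2)$. Every subsequence thus has a further subsequence to which Proposition 4.1 applies. Hence $L(\hat\beta_k)=O_p(\sigma_\epsilon^2)=O_p(\sigma_Y^2/h)$.

The bias correction multiplies $\hat\Delta^-$ by $c_n=p(p-n+1)/\{(n-1)(n-2)\}\asymp1$. It therefore multiplies $\hat\beta_1$ by $1+(c_n-1)/(1+c_n\hat h)$, where $\hat h=\hat\sigma_{XY}^T\hat\Delta^-\hat\sigma_{XY}/\hat\sigma_Y^2$. By Lemma 2.1 and (8),

$$(1+\hat h)^{-1}=\|y-f_1\|^2/\|y\|^2=O_p(1/h).$$

The correction changes $L^{1/2}$ by $O_p(\sigma_Y/h)$, which preserves the bound.

Finally, let $\Delta=\delta^2I_p$ and rescale to $\delta=1$. The eigenvalues of $\Sigma$ are $1+h,1,\ldots,1$. The vector $\beta$ lies in the first eigenspace, and $\|\beta\|^2/\sigma_\epsilon^2=h/(1+h)\to1$. Thus $\mu\to(1-r)/r$, and

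$$\ell=\frac{(1-r)\gamma(\gamma-1)}{r+(1-r)\gamma},\qquad \psi=\frac1\gamma+\frac{1-r}{r}.$$

Put $\chi=r\psi$ and $u=\ell/(1-r)$. These equations give $\gamma=1+u\chi$, so (17) applies with $\omega=r\tau/(1-r)$. They also give

$$\chi=\frac{1}{1+ru/(1+u\chi)}.$$

After rescaling $x$, the probability measure $r\tau$ therefore has Stieltjes continued fraction coefficients $(g_1,g_2,\ldots)=(r,1,r,1,\ldots)$. In terms of these coefficients, the monic orthogonal polynomial of degree $k$ has squared norm $g_1g_2\cdots g_{2k}$ and absolute value $g_1g_3\cdots g_{2k-1}$ at zero (Chihara, 1978, Chapters I and III). Both products equal $r^k$. Hence $\int\pi_k^2\,d(r\tau)=r^{-k}$, and $R_k=r^{-k}/(1-r)$. □
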